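# A Short Proof, and a Correction, of the Convergence Rate for Soft-Thresholded Time-Varying Effects in Survival Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the soft-thresholding spline estimator of Yang, Kang and Li (2022) for Cox models with sparse time-varying effects. With $q\asymp n^{\nu}$ basis functions and smoothness $m$, their main theorem asserts a squared $L_2$ error of order $q/n+q^{-2m}$, and of order $q/n$ when the true effects lie in the sieve. We give a short proof of the rate with $q\log n/n$ in place of $q/n$, using one exponential martingale, a union bound and concavity. For $\nu<1/(2m+1)$, this is exactly the asserted rate $q/n+q^{-2m}$. For every other $\nu$, and for effects in the sieve, we show that the asserted rate is false. With splines of degree at least two, the estimator fits narrow spurious peaks in the zero-effect regions, and a matching lower bound shows that the logarithm is necessary.

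## 1 Introduction

The Cox model [3] is often used with coefficients that change over time [18], and in many studies a covariate acts during only part of the follow-up. Kang et al. (2018) [10] represented a function with zero regions as a soft-thresholded smooth function. Yang, Kang and Li (2022) [16] applied this representation to survival data, and Yang et al. (2023) [17] applied it to varying coefficient regression.

The basic result of [16] is its Theorem 1. It states that $\|\hat\beta-\beta_0\|_2^2=O_p(q/n)$ when the true coefficients belong to the sieve, and that otherwise $\|\hat\beta-\beta_0\|_2^2=O_p(r_n)$, where $r_n=q/n+q^{-2m}$. The argument combines a consistency lemma of Huang (1999) [8], bracketing entropy bounds, a maximal inequality and a rate theorem from van der Vaart and Wellner (1996) [15], and a lemma of Stone (1985) [12]. We know of no other proof.

We replace all of these tools by a three-step argument. The statement itself has to change, because **Theorem 1 of [16] is false as printed**. We prove it with $q\log n/n$ in place of $q/n$, which leaves $r_n$ unchanged in order when $\nu<1/(2m+1)$, and we show that the logarithm is needed in the remaining cases. Two smaller amendments are also required: the smoothing error must appear in the first assertion, and the smooth representation of the coefficients must be assumed. We justify each by a counterexample.

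The ingredients have earlier sources. Barron and Cover (1991) [2] combined Markov's inequality for root likelihood ratios with a union bound, and van de Geer (1995) [13] obtained likelihood rates for counting processes from exponential martingale inequalities. Localization by convexity appears in Hjort and Pollard (1993) [7] and van de Geer (2002) [14]. Huang et al. (2000) [9] used concavity together with a comparison of spline norms for hazard regression over linear sieves. The mechanism behind our lower bound, namely many nearly independent directions at an unidentifiable parameter, is due to Hartigan (1985) [6]; Fukumizu (2003) [5] used it to obtain likelihood ratios of order $\log n$ for neural networks.

Section 2 describes the model and the estimator. Section 3 states the conditions and the results, and Section 4 gives a brief discussion. All proofs are in the Appendix.

## 2 Methods

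### 2.1 Model

Subject $i$ has survival time $T_i^u$, censoring time $T_i^c$ and covariate $Z_i\in\mathbb R^p$, with $p$ fixed. We observe $n$ i.i.d. triples $(T_i,\Delta_i,Z_i)$, where $T_i=\min(T_i^u,T_i^c,\tau)$ and $\Delta_i=\mathcal I(T_i^u\le T_i^c\wedge\tau)$. The conditional hazard is $\lambda_0(t)\exp\{Z_i^\top\beta_0(t)\}$ for a fixed continuous $\beta_0$. With the usual at-risk indicators $Y_i(t)=\mathcal I(T_i\ge t)$, the log partial likelihood is
$$
\ell(\beta)=\sum_{i=1}^n\Delta_i\Big[Z_i^\top\beta(T_i)-\log\sum_{l=1}^nY_l(T_i)\exp\{Z_l^\top\beta(T_i)\}\Big].
$$

Let $\mathbb F_0$ consist of the functions on $[0,\tau]$ whose $d$th derivative is Hölder continuous of order $m-d\in(0,1]$, where $m>1/2$. Let $\mathbb F$ be the space of splines of degree $d$ on $K$ equal cells of $[0,\tau]$. As in Section 2 of [16], its dimension satisfies
$$
q=K+d\asymp n^{\nu},\qquad 0<\nu<1/2 .
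$$

Put $\zeta(x,\alpha)=\operatorname{sign}(x)(|x|-\alpha)_+$, and fix thresholds $\alpha_1,\dots,\alpha_p>0$. The model is $\beta_{0j}=\zeta(\theta_{0j},\alpha_j)$ for $j=1,\dots,p$. We speak of the *sieve case* if every $\theta_{0j}\in\mathbb F$, and of the *smooth case* if every $\theta_{0j}\in\mathbb F_0$. These are the settings of the two assertions in [16].

### 2.2 Estimation

The smoothed threshold of [16] can be written as
$$
h_\eta(x,\alpha)=x+\frac{\phi(x-\alpha,\eta)-\phi(x+\alpha,\eta)}{\pi},\qquad \phi(x,\eta)=x\arctan(x/\eta),\quad\eta>0 .
$$
We have $\phi(x,\eta)=\pi|x|/2-g(x)$, where $g(x)=|x|\arctan(\eta/|x|)\in[0,\eta]$. Hence
$$
h_\eta(x,\alpha)-\zeta(x,\alpha)=\{g(x+\alpha)-g(x-\alpha)\}/\pi\in[-\eta,\eta].\tag{1}
$$
We write $h(\theta)$ and $\zeta(\theta)$ for these maps applied coordinatewise. The estimator is $\hat\beta=\zeta(\hat\theta)$, where $\hat\theta$ is any maximizer over all of $\mathbb F^p$ of
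$$
\mathrm{PL}(\theta)=\ell\{h(\theta)\}-\rho\sum_{i=1}^n|\theta(T_i)|^2,\qquad\rho>0 .
$$
A maximizer exists, since $\ell\le0$ and $\mathrm{PL}$ is a continuous function of the values $\theta(T_i)$ alone.

## 3 Inference

We write $|\cdot|$ for the Euclidean norm, $\|u\|_\infty=\sup_t|u(t)|$ and $\|u\|_2^2=\int_0^\tau|u(t)|^2dt$. We use the conditions of [16].

- **C1.** Given $Z$, the times $T^u$ and $T^c$ are independent.
- **C2.** $\tau<\infty$, $\int_0^\tau\lambda_0<\infty$, and $\Pr(T^u>\tau\mid Z)>0$ almost surely.
- **C3.** The range $\mathcal Z$ of $Z$ is bounded, and no coordinate of $Z$ is almost surely zero.
- **C4.** $\Pr(\Delta=1\mid Z)$ and $\Pr(T^c>\tau\mid Z)$ are bounded away from zero.
- **C5.** The density $f(t,z,\Delta=1)$ of $(T,Z)$ on $\{\Delta=1\}$ lies between two positive constants on $[0,\tau]\times\mathcal Z$.
- **C6.** $\eta=o(q^{-m})$ and $\rho=O(1/n)$.

In [16], Condition C5 is printed with $\mathbb R^p$ in place of $\mathcal Z$. No density is bounded below on that set, so we read the condition on the range of $Z$.

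### 3.1 Asymptotic theory

**Theorem 1.** *Under Conditions C1–C6, there is a constant $C$ such that, with probability tending to one,*
$$
\|\hat\beta-\beta_0\|_2^2\le
\begin{cases}
C\,(q\log n/n+\eta^2)&\text{in the sieve case},\\[2pt]
C\,(q\log n/n+q^{-2m})&\text{in the smooth case}.
\end{cases}
$$
*In particular, $\|\hat\beta-\beta_0\|_2=O_p(r_n^{1/2})$ in the smooth case whenever $\nu<1/(2m+1)$.*

### 3.2 Necessity of the corrections

**Theorem 2.** *Assume Conditions C1–C6, with $p=1$, $d\ge2$ and $\eta=O(1/n)$. Suppose that either*

*(a) the sieve case holds, and $\theta_0$ vanishes on a fixed interval; or*

*(b) the smooth case holds, $\beta_0$ vanishes on an interval, and $\nu\ge1/(2m+1)$.*

*Then there is a constant $c>0$ such that $\Pr(\|\hat\beta-\beta_0\|_2^2\ge c\,q\log n/n)\to1$.*

In both situations the squared error has exact order $q\log n/n$, whereas [16] asserts $O_p(q/n)$. For a concrete instance, let $Z$ be uniform on $[0,1]$, and take
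$$
\lambda_0=\tau=\alpha=1,\quad T^c=2,\quad d=3,\quad m=4,\quad\nu=1/9,\quad\eta=\rho=n^{-2}.
$$
The first assertion fails for $\theta_0(t)=16(t-1/2)_+^3$ with $K$ even. The second fails for $\theta_0(t)=e^t-1$.

The argument in [16] breaks down where the local entropy of the thresholded sieve is bounded by that of the spline space. A small ball around $\beta_0$ is not the image of a small ball of splines. On a zero-effect region, $\theta$ can move freely in $[-\alpha,\alpha]$ and cross the threshold slightly at any location.

The next result accounts for the other two amendments.

**Proposition 3.** *Let $p=1$, $\tau=\alpha=1$, $d=3$ and $m=4$.*

*(a) There is an instance of the sieve case satisfying C1–C6 in which $\Pr(\|\hat\beta-\beta_0\|_2^2>n^{-1/2})\to1$.*

*(b) If $\beta_0(t)=(t-1/2)_+^2$ and $K$ is odd, then $\|\zeta(\theta)-\beta_0\|_2^2\ge cq^{-5}$ for all $\theta\in\mathbb F$, with a constant $c>0$.*

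Since $q\log n/n=o(n^{-1/2})$, part (a) shows that some term in $\eta$ is needed in the sieve case. Part (b) concerns the statement, made without proof in [16], that every continuous, piecewise smooth effect with a zero region equals $\zeta(\theta_0)$ for some $\theta_0\in\mathbb F_0$. The function in (b) has no such representation, and for $\nu<1/6$ no member of the sieve approximates it at the rate $r_n^{1/2}$.

## 4 Discussion

Two features keep the proof of Theorem 1 short. The compensator of the likelihood martingale is an integral over time, so it gives the $L_2$ norm directly, with no uniform approximation of risk-set averages. Also, $\ell$ is concave in $\beta$ even though the sieve is not convex, so a rescaling takes the place of a separate consistency proof.

Theorem 2 covers the cubic splines used in practice. We do not determine whether the logarithm is sharp for $d\le1$. The lower bound concerns the global maximizer that defines the estimator; a numerical algorithm may stop at a local maximizer with fewer spurious peaks. We do not treat the distributional results of [16].

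## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. The abbreviation w.h.p. means "with probability tending to one".

By C1, C2 and C4, $\Pr\{Y(\tau)=1\mid Z\}>0$ almost surely. Integrating the density in C5 over $z$ gives $\lambda_0(t)\,\mathrm E[Y(t)\exp\{Z^\top\beta_0(t)\}]$. The expectation lies between two positive constants, so we may take $c\le\lambda_0\le C$.

By C5, $Z$ is not concentrated on a hyperplane. Hence $\mathrm E\{Y(\tau)XX^\top\}$ is positive definite, where $X=(1,Z^\top)^\top$. Let $2c_0$ be its smallest eigenvalue, and define
$$
G_t=\Big\{\sum_iY_i(t)(Z_i^\top v-b)^2\ge c_0n|v|^2\ \text{ for all }v\in\mathbb R^p,\ b\in\mathbb R\Big\}.
$$
These events decrease in $t$, and $\Pr(G_\tau)\to1$ by the law of large numbers.

Put $D(u)=\ell(\beta_0+u)-\ell(\beta_0)$. The $i$th term of $\ell$ is a concave function of $\beta(T_i)$ with bounded gradient. Therefore
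$$
D\text{ is concave},\qquad D(0)=0,\qquad|D(u)-D(v)|\le Cn\|u-v\|_\infty.\tag{2}
$$
Let $\mathcal F_t$ be generated by the covariates and the observations up to time $t$.

**Lemma.** *Fix $M>0$ and $s\in\mathbb R$. Let $u$ be nonrandom, vanish outside $[t',t'']$, and satisfy $\|u\|_\infty\le M$. Write $\mathrm E'=\mathrm E(\cdot\mid\mathcal F_{t'})$. Then*
$$
\mathrm E'e^{D(u)}=1,\qquad
\mathrm E'e^{sD(u)}\le e^{C_sn\|u\|_2^2},\qquad
\mathrm E'\{e^{D(u)/2}\mathcal I(G_{t''})\}\le e^{-cn\|u\|_2^2},
$$
*with constants that do not depend on $u$, $t'$ or $t''$.*

**Proof.** By C1, $N_i(t)=\Delta_i\mathcal I(T_i\le t)$ has intensity $\lambda_i(t)=Y_i(t)\lambda_0(t)\exp\{Z_i^\top\beta_0(t)\}$; see [1]. Put $L_i(t)=\exp\{Z_i^\top u(t)-b(t)\}$, where $b(t)$ is determined by
$$
\sum_i\lambda_i(t)\{L_i(t)-1\}=0,\tag{3}
$$
and $b(t)=0$ if nobody is at risk. Then $L_i$ is predictable, $|\log L_i(t)|\le C|u(t)|$, and $D(u)=\sum_i\int\log L_i\,dN_i$.

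For fixed $n$, the process
$$
\mathcal E_t=\exp\Big\{s\sum_i\int_0^t\log L_i\,dN_i-\sum_i\int_0^t(L_i^s-1)\lambda_i\,dr\Big\}
$$
is bounded. No two $N_i$ jump together, so $d\mathcal E_t=\mathcal E_{t-}\sum_i(L_i^s-1)(dN_i-\lambda_i\,dt)$, and $\mathcal E$ is a martingale. Using (3), we obtain
$$
\mathrm E'e^{sD(u)-A_s}=1,\qquad A_s=\int_{t'}^{t''}\sum_i\lambda_i\{L_i^s-1-s(L_i-1)\}\,dt .
$$

The $L_i$ lie in a compact subset of $(0,\infty)$. By Taylor's theorem, the expression in braces is $s(s-1)(Z_i^\top u-b)^2$ times a factor lying between two positive constants. Thus $A_1=0$ and $A_s\le C_sn\|u\|_2^2$, while $A_{1/2}\le-cn\|u\|_2^2$ on $G_{t''}$. The three claims follow. $\blacksquare$

We also use the classical spline approximation theorem [4]. There is a linear map $Q:\mathbb F_0\to\mathbb F$ such that $\|Qf-f\|_\infty=O(q^{-m})$ for each $f\in\mathbb F_0$, and $Qf(t)$ depends only on the values of $f$ within $d+1$ cells of $t$.

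**Proof of Theorem 1:**

*Step 1: a uniform upper bound.* Let $\mathcal U$ be the class of functions
$$
u=\sigma\{h(\theta)-\beta_0\},\qquad\theta\in\mathbb F^p,\quad\sigma=(1+\|\theta\|_\infty)^{-1}.
$$
It is uniformly bounded, by (1). We have $\sigma h_\eta(x,\alpha)=h_{\sigma\eta}(\sigma x,\sigma\alpha)$, and both partial derivatives of $\phi$ are bounded by $3$ in absolute value. So, in the supremum norm, $u$ is a $C$-Lipschitz function of $(\sigma\theta,\sigma)$.

This pair lies in the unit ball of a normed space of dimension $pq+1$. By comparing volumes, any subset of that ball contains an $\varepsilon$-net of at most $(3/\varepsilon)^{pq+1}$ points, for $\varepsilon\le1$. Hence $\mathcal U$ contains a $1/n$-net of at most $n^{C_0q-1}$ functions, for a constant $C_0$.

Apply Markov's inequality to the last bound of the Lemma, and sum over the net. With probability at least $\Pr(G_\tau)-1/n$, every net point satisfies
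$$
D(u)/2+cn\|u\|_2^2\le C_0q\log n .
$$
By (2), moving $u$ by $1/n$ changes the left side by at most $C$. So, w.h.p.,
$$
D(u)\le Cq\log n-cn\|u\|_2^2\qquad\text{for all }u\in\mathcal U.\tag{4}
$$

*Step 2: a lower bound at the estimator.* Take $\theta^*=\theta_0$ in the sieve case and $\theta^*=Q\theta_0$ in the smooth case. Put
$$
\epsilon_n^2=q\log n/n+\|\theta^*-\theta_0\|_\infty^2+\eta^2 .
$$
Then $q\epsilon_n^2\to0$, because $\nu<1/2$, $m>1/2$ and $\eta=o(q^{-m})$.

As $\zeta$ is $1$-Lipschitz, $u^*=h(\theta^*)-\beta_0$ satisfies $\|u^*\|_\infty\le C\epsilon_n$. The Lemma with $s=-1$ and Markov's inequality give $D(u^*)\ge-Cn\epsilon_n^2$ w.h.p. The penalty at $\theta^*$ is at most $Cn\rho\le C$. Writing $\hat u=h(\hat\theta)-\beta_0$, we deduce from $\mathrm{PL}(\hat\theta)\ge\mathrm{PL}(\theta^*)$ that, w.h.p.,
$$
D(\hat u)\ge-Cn\epsilon_n^2 .
$$

*Step 3: rescaling.* Let $\hat\sigma=(1+\|\hat\theta\|_\infty)^{-1}$. By concavity, $D(\hat\sigma\hat u)\ge\hat\sigma D(\hat u)\ge-Cn\epsilon_n^2$. Since $\hat\sigma\hat u\in\mathcal U$, (4) yields
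$$
\|\hat u\|_2\le C\epsilon_n(1+\|\hat\theta\|_\infty).\tag{5}
$$
On any interval, the maximum modulus of a polynomial of degree $d$ is at most a constant, depending only on $d$, times its root mean square. We apply this on each cell. As $|\hat\theta|\le C+|\hat u|$ pointwise,
$$
1+\|\hat\theta\|_\infty\le C+C\sqrt q\,\|\hat u\|_2\le C+C\sqrt q\,\epsilon_n(1+\|\hat\theta\|_\infty).
$$
Because $\sqrt q\,\epsilon_n\to0$, it follows that $\|\hat\theta\|_\infty\le C$ w.h.p. Now (5) and (1) give $\|\hat\beta-\beta_0\|_2\le C\epsilon_n$, which is the assertion in both cases. $\blacksquare$

**Proof of Theorem 2:**

In case (b), we multiply $\theta_0$ by a smooth function with values in $[0,1]$ that equals $1$ outside a zero interval of $\beta_0$ and $0$ on a subinterval. This leaves $\zeta(\theta_0)$ unchanged. Since $Q$ is local, in both cases there is a fixed interval $J$ on which $\theta^*=\beta_0=0$ for large $n$. In both cases, also, $\|\theta^*-\theta_0\|_\infty^2\le Cq/n$.

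*Step 1: the sieve contains narrow peaks.* Measure time by $x=Kt/\tau$, and put $R=d+1\ge3$. Let $B_k$ be the B-splines of degree $d$ with knots at the integers. They are nonnegative, and $B_k$ is supported within $R/2$ of its centre $\xi_k$. For $d\ge2$, Marsden's identity [11] gives
$$
\sum_kB_k(x)=1,\qquad\sum_k(\xi_k-y)^2B_k(x)=(x-y)^2+R/12 .
$$
For $y\in\mathbb R$ and $0<w\le1$, define the spline
$$
\psi_y(x)=\alpha\sum_k\Big\{1+\frac{w^2+R/12-(\xi_k-y)^2}{4R^2}\Big\}_+B_k(x).
$$
Consider the indices $k$ with $B_k(x)\ne0$.

- If $|x-y|\le R$, they satisfy $|\xi_k-y|<2R$. No coefficient is truncated, so $\psi_y(x)=\alpha+\alpha\{w^2-(x-y)^2\}/(4R^2)$.
- If $|x-y|>R$, they satisfy $(\xi_k-y)^2>R^2/4\ge1+R/12$, so $0\le\psi_y(x)\le\alpha$.
- If $|x-y|\ge3R$, they satisfy $|\xi_k-y|\ge5R/2$, so $\psi_y(x)=0$.

Consequently
$$
v_y:=\zeta(\psi_y)=\frac{\alpha}{4R^2}\{w^2-(x-y)^2\}_+ ,
$$
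and $\|v_y\|_2^2$ is a constant multiple of $w^5/K$. Let $\kappa=1/(20C_2)$, where $C_2$ is the constant of the Lemma for $s=2$ and $M=\alpha$. Choose $w$ so that $n\|v_y\|_2^2=\kappa\log n$. Since $\nu<1/2$, we have $w\le n^{-1/10}$ for large $n$.

On the $x$ scale, $J$ contains at least $cq$ disjoint blocks of length $6R+2$. In the central interval of length $2$ of each block, place $\lfloor1/w\rfloor$ peaks $v_y$ with non-overlapping supports. The corresponding splines $\psi_y$ vanish outside that block.

*Step 2: each block contains a peak that gains $c\log n$.* We use a second moment argument of Paley–Zygmund type. Take a peak $v_y$ with support $[t',t'']$, and put $W=e^{D(v_y)}$. By the Lemma, there is a constant $a>0$ such that
$$
\mathrm E'W=1,\qquad\mathrm E'W^2\le n^{1/20},\qquad\mathrm E'\{W^{1/2}\mathcal I(G_{t''})\}\le n^{-a}.
$$
Let $F=G_{t''}\cap\{W\le n^{a}\}$, an event in $\mathcal F_{t''}$. Then $\mathrm E'\{W\mathcal I(F)\}\le n^{-a/2}\le1/2$ for large $n$. The Cauchy–Schwarz inequality gives
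$$
1/4\le[\mathrm E'\{W\mathcal I(F^c)\}]^2\le n^{1/20}\Pr(F^c\mid\mathcal F_{t'}).
$$

Conditioning successively in time order, the probability that $F$ occurs for every peak of a given block is at most $\exp(-\lfloor n^{1/10}\rfloor n^{-1/20}/4)=o(1/q)$. Moreover, $G_\tau$ implies every $G_{t''}$. So, w.h.p., each block contains a peak with $D(v_y)>a\log n$.

Choose one such peak in each block, and let $\theta^\dagger=\theta^*+\sum\psi_y\in\mathbb F$. The functional $D$ is additive over functions with disjoint supports. Therefore, w.h.p.,
$$
D\{\zeta(\theta^\dagger)-\beta_0\}=D\{\zeta(\theta^*)-\beta_0\}+\sum D(v_y)\ge-Cq-\log n+cq\log n,
$$
where the first term is bounded by the Lemma with $s=-1$. By (1) and (2), replacing $\zeta$ by $h$ costs at most $Cn\eta\le C$. The penalty at $\theta^\dagger$ is also at most $C$. Since $\hat\theta$ is a maximizer, $D(\hat u)\ge cq\log n$ w.h.p.

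*Step 3: a large gain forces a large error.* The proof of Theorem 1 shows that $\hat\sigma\ge c$ w.h.p. By concavity, $D(\hat\sigma\hat u)\ge c_1q\log n$ w.h.p., for a constant $c_1>0$.

Fix $s=(C_0+2)/c_1$. Repeat the union bound that led to (4), with the same net and the middle inequality of the Lemma. It gives, w.h.p.,
$$
sD(u)\le C_sn\|u\|_2^2+C_0q\log n+C\qquad\text{for all }u\in\mathcal U .
$$
Taking $u=\hat\sigma\hat u$, we find $C_sn\|\hat u\|_2^2\ge2q\log n-C$. The result follows from (1) and $\eta=O(1/n)$. $\blacksquare$

**Proof of Proposition 3:**

(a) Take $Z$, $\lambda_0$, $T^c$ and $\rho$ as in the example after Theorem 2. Let $\nu=1/200$ and $\eta=q^{-5}$, with $K$ running through powers of $2$. Let $\theta_0$ be a fixed spline with dyadic knots that equals $0$ on one interval and $2$ on another interval $I$, a union of cells. Thus $\beta_0=1$ on $I$.

By (1), $h(2)-1=\{g(3)-g(1)\}/\pi$ is positive and of order $\eta^3$. Since $h'\to1$ uniformly near $2$, there is a positive $\delta\asymp\eta^3$ with $h(2-\delta)=1$. Let $\chi$ be the sum of the B-splines supported in $I$. Then $0\le\chi\le1$, and $\chi=1$ on $I$ except on a set of length $O(1/q)$. The functions
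$$
u_0=\{h(2)-1\}\mathcal I(t\in I),\qquad u_1=\{h(2-\delta\chi)-1\}\mathcal I(t\in I)
$$
satisfy $\|u_0\|_2^2\asymp\eta^6$ and $\|u_1\|_2^2=O(\eta^6/q)$. The Lemma and Markov's inequality give $D(u_1)-D(u_0)\ge cn\eta^6$ w.h.p.

Suppose that, on this event, $\|\hat\beta-\beta_0\|_2\le n^{-1/4}$. By Chebyshev's inequality,
$$
|\hat\theta-2|=|\hat\beta-1|\le C\sqrt q\,n^{-1/4}=o(\eta^6)
$$
on at least half of each cell of $I$. Lagrange interpolation at four well-separated points of that half extends the bound on $|\hat\theta-2|$ to the whole cell.

By (2) and additivity, replacing $\hat\theta$ by $\hat\theta-\delta\chi$ changes the log partial likelihood by $D(u_1)-D(u_0)+o(n\eta^6)$, which is positive for large $n$. It does not increase the penalty. This contradicts the maximality of $\hat\theta$.

(b) As $\beta_0\ge0$, we have $|\zeta(\theta)-\beta_0|\ge|(\theta-1)_+-\beta_0|$. Substituting $t=1/2+x/(2K)$ on the middle cell gives
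$$
\|\zeta(\theta)-\beta_0\|_2^2\ge(2K)^{-5}\inf_P\int_{-1}^1\{P(x)_+-x_+^2\}^2dx,
$$
where $P$ ranges over cubic polynomials. Suppose the integral tended to zero along a sequence. Then $P\to x^2$ in measure on $[0,1]$, and hence coefficientwise. The integral over $[-1,0]$ would then tend to $1/5$, a contradiction. So the infimum is positive. $\blacksquare$

**Remark.** Equation (1) of [16] is printed with the risk set $\{l:T_l>T_i\}$. Our results hold for that convention too. On $G_\tau$, at least $cn$ subjects are always at risk, so deleting the term $l=i$ changes $\ell$ by $O(1)$, uniformly over bounded $\beta$. Concavity, the only property used at unbounded $\beta$, is preserved.
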